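# Incremental Concept Learning with Few Names per Concept

Claude

*Autonomous unpublished manuscript*

An iterative learner sees only its previous conjecture and the next data item. To remember more than the concept it conjectures, it must choose among several names for that concept. We ask how many names are needed, and whether example memory or feedback can take their place. All conjectures are required to describe members of the target class.

Bounding the number of names per concept yields an infinite hierarchy. Our main result places the unions of at most $k$ pattern languages, for each $k\ge 2$, far above it. Finitely many names per language suffice, but their number must *outgrow every recursive function* of the length of the patterns. With one name per language, even noncomputable and inconsistent learners fail. This settles a problem of Case, Jain, Lange, and Zeugmann. In contrast, *one* stored example or *one* feedback query makes all redundancy unnecessary, both for these unions and for every iteratively learnable indexed family of infinite languages.

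## 1. INTRODUCTION

A learner working through a very large database cannot reread it whenever a new item arrives. Case *et al.* (1999) studied three refinements of Gold's (1967) learning in the limit that reflect this constraint. An *iterative* learner computes each conjecture from the preceding one and the current item. A *bounded example-memory* learner may also keep a fixed number of items. A *feedback* learner may ask, for a fixed number of items per step, whether they have occurred before.

Their paper considers a further resource, *redundancy* in the hypothesis space. If a concept has several indices, or *names*, then the choice of a name carries information from one step to the next. A learner with $r$ names per concept has $\log_2 r$ bits of storage in addition to the concept it conjectures. Example memory and feedback have been measured and compared with each other, whereas redundancy has been treated as either present or absent. We therefore ask:

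> *How many names per concept does an iterative learner need, and how much example memory or feedback are these names worth?*

The question is particularly pointed for the class $PAT(k)$ of unions of at most $k$ of Angluin's (1980a) pattern languages. For $k=1$, one name per language is enough (Lange and Wiehagen, 1991). Case *et al.* proved every $PAT(k)$ to be iteratively learnable. Their learner, however, writes into each conjecture the list of all minimal sets of patterns that cover the data. One would like to know how much of this storage can be saved.

Our results are, informally, as follows.

Theorem 1 shows that each additional name per concept increases the power of iterative learners, even on indexed families of infinite languages.

Theorems 2 and 3 show that, on such families, one stored example or one feedback query replaces any amount of redundancy. In fact, one query and one name per concept give the full power of learning in the limit.

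Theorem 4 says that $PAT(k)$, $k\ge2$, cannot be learned iteratively with one name per language. This answers a question in Section 4 of Case *et al.* (1999).

Theorem 5 is the main result. The number of names required by languages in $PAT(k)$ that have descriptions of length at most $n$ eventually exceeds every recursive function of $n$. So the additional storage admits no computable bound in terms of the size of the target.

Theorem 6 shows that neither lower bound can be pushed to the next level. Finitely many names per language suffice, and two suffice for a learner with an oracle for the halting problem. Finally, Corollary 7 shows that one stored example or one query brings the number of names for $PAT(k)$ down to one.

## 2. PRELIMINARIES

For recursion theory we refer to Rogers (1967). We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N^+=\mathbb N\setminus\{0\}$, and use $\subset$ for proper inclusion. Fix a finite alphabet $\mathcal A$ containing $0$ and $1$. A *language* is a nonempty subset of $\mathcal A^+$. The set of strings in $L$ of length at most $m$ is $L^{\le m}$. Where convenient, strings are identified with numbers through the length-lexicographic order.

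### 2.1. *Learners and Names*

A *text* for $L$ is an infinite sequence that lists exactly the elements of $L$, possibly with repetitions and pauses. It is *fat* if it has no pauses and lists each element infinitely often. The set of strings in a finite sequence $\sigma$ is $\sigma^+$, and $\diamond$ denotes concatenation of sequences.

An *indexed family* is a sequence of languages with uniformly decidable membership. Unless stated otherwise, a *hypothesis space* for a class $\mathcal L$ is an indexed family $\mathcal H=(h_j)_{j\in\mathbb N}$ containing every member of $\mathcal L$. A number $j$ with $h_j=L$ is a *name* of $L$.

A learner outputs a number or the symbol "?" after each item. It *infers* $\mathcal L$ with respect to $\mathcal H$ if, on every text for every $L\in\mathcal L$, its guesses converge to a name of $L$. Learners are partial recursive unless stated otherwise. We use four learning types.

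- $TxtEx_{\mathcal H}$: the learner has access to all data seen so far.
- $TxtItEx_{\mathcal H}$: the learner $M$ is *iterative*. It computes its first guess from the first item, and thereafter replaces its guess $j$ by $M(j,x)$ on item $x$. Its guess after a nonempty sequence $\sigma$ is $M_*(\sigma)$.
- $TxtBem^1Ex_{\mathcal H}$: the learner is iterative, except that it also has a memory $S$ holding at most one string. On item $x$, the new memory must be a subset of $S\cup\{x\}$.
- $TxtFb^1Ex_{\mathcal H}$: the learner is iterative, except that before each update it computes one string from $j$ and $x$ and is told whether that string occurred earlier in the text.

Omitting $\mathcal H$ means that some hypothesis space works. The learners we construct ignore pauses and output "?" until the first string arrives.

DEFINITION 1. A hypothesis space for $\mathcal L$ is *class preserving* if every $h_j$ belongs to $\mathcal L$. A class preserving space has *redundancy at most $r$* if each language has at most $r$ names, and *finite redundancy* if each language has finitely many names. It is *nonredundant* if it has redundancy at most $1$.

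The last notion is that of Case *et al.* (1999). Every indexed family with infinitely many different members has a nonredundant hypothesis space, because the set of indices at which a language occurs for the first time is recursively enumerable.

We need Angluin's (1980b) telltale theorem in the following form. If $\mathcal L\in TxtEx$ and $\mathcal H$ is class preserving for $\mathcal L$, then there are uniformly recursively enumerable finite sets $\mathcal T_i\subseteq h_i$ such that $\mathcal T_i\subseteq h_j\subset h_i$ holds for no $i,j$.

### 2.2. *Unions of Pattern Languages*

A *pattern* $\pi$ is a nonempty string of letters and variables, considered up to renaming of variables. Its language $L(\pi)$ consists of the strings obtained by substituting nonempty strings for the variables, with equal variables receiving equal strings. Membership is uniformly decidable. The language $L(\pi)$ is a singleton if $\pi$ has no variable and is infinite otherwise.

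For a finite set $Q$ of patterns, let $L(Q)=\bigcup_{\pi\in Q}L(\pi)$. Let $Pat(k)$ consist of the sets $Q$ with $1\le|Q|\le k$, and let $PAT(k)=\{L(Q)\mid Q\in Pat(k)\}$. The *size* of $L\in PAT(k)$ is the least total length of the patterns in a set $Q\in Pat(k)$ with $L(Q)=L$.

We say that $Q$ *covers* $X$ if $X\subseteq L(Q)$. Let $Club(X,k)$ be the set of those $Q\in Pat(k)$ that cover $X$ and have no proper subset covering $X$.

PROPOSITION 1 (Case *et al.*, 1999, Proposition 1 and Lemma 4).

(1) *$Club(X,k)$ is finite for every language $X$. If $X\in PAT(k)$, it contains a set $Q$ with $L(Q)=X$.*

(2) *$Club(\{w\},k)$ is computable from $w$. For finite nonempty $D$, the set $Club(D\cup\{w\},k)$ is computable from $Club(D,k)$ and $w$.*

(3) *As $\sigma$ runs through the initial segments of a text for $X$, $Club(\sigma^+,k)$ converges to $Club(X,k)$.*

## 3. RESULTS

We first recall the closest earlier work. Lange and Zeugmann (1996) and Case *et al.* (1999, Theorem 9) constructed classes that iterative learners can infer only in redundant spaces. Kleinberg *et al.* (2026) give a class of three languages for which three indices do not suffice. Jain, Moelius, and Zilles (2013) studied 1–1 spaces that may contain languages outside the target class. They showed that such spaces serve for the pattern languages, but not for every iteratively learnable class. For unions of pattern languages, Case *et al.* excluded nonredundant spaces for *consistent* learners, that is, learners whose guesses always contain the data seen. None of these results gives a lower bound of more than two names per language.

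Subsections 3.1 and 3.2 treat indexed families in general. Subsections 3.3 and 3.4 treat $PAT(k)$. All our lower bounds use the following observation, whose argument also underlies Theorems 10 and 11 of Case *et al.* (1999).

LEMMA 1. *Let $M$ be an iterative learner for $\mathcal L$, computable or not, that converges to $j$ on a fat text for $L\in\mathcal L$. Let $w\in L$.*

(1) *$M(j,w)=j$.*

(2) *If $M_*(\sigma)=j$, $\sigma^+\subseteq K$, and both $K$ and $K\cup\{w\}$ belong to $\mathcal L$, then $w\in K$.*

*Proof.* Assertion (1) holds because $w$ occurs in the fat text after convergence. For (2), let $T$ be a text for $K$. By (1), $M$ has the same limit on $\sigma\diamond T$ and $\sigma\diamond w\diamond T$. These are texts for $K$ and $K\cup\{w\}$, so the two languages coincide. Q.E.D.

### 3.1. *The Redundancy Hierarchy*

The first theorem introduces the diagonalization that will later be carried out inside $PAT(k)$.

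THEOREM 1. *For every $r\ge1$ there is an indexed family of infinite languages that is iteratively learnable with redundancy at most $r+1$, but not with redundancy at most $r$.*

*Proof.* Write $(e,n)$ for $0^e10^n$, and let $C_e=\{(e,n)\mid n\ge1\}$. Regard $e$ as a pair of programs, one for an iterative learner $M$ and one for the membership test of a space $\mathcal H$.

For each $e$, carry out the following procedure. Feed $M$ a fat text for $C_e$, computed from $e$. Test each number $j$ that $M$ outputs, and call it *good* if $(e,1)\in h_j$ and $(e,0)\notin h_j$. Suppose the $i$th different good number, $i\le r$, is found after $s$ steps of the procedure. Then let $w_{e,i}$ be the first string $(e,n)$ with $n>s$ that has been neither fed to $M$ nor chosen before. Some of the $w_{e,i}$ may remain undefined.

Since $n>s$, the relation "$(e,n)=w_{e,i}$" is decidable. Hence the languages $C_e$ and
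$$K_{e,i}=\bigl(C_e\cup\{(e,0)\}\bigr)\setminus\{w_{e,l}\mid l>i,\ w_{e,l}\text{ is defined}\},\qquad 0\le i\le r,$$
form an indexed family $\mathcal L$ of infinite languages.

For $0\le i\le r$, let the triple $\langle e,i,0\rangle$ name $C_e$ and let $\langle e,i,1\rangle$ name $K_{e,i}$. This space has redundancy at most $r+1$. An iterative learner records three things in its guess: the number $e$, the largest $i$ such that $w_{e,i}$ has appeared (or $0$ if none has), and whether $(e,0)$ has appeared. It clearly infers $C_e$. If exactly $d$ of the strings $w_{e,l}$ are defined, then on a text for $K_{e,i}$ it converges to a name of $K_{e,\min(i,d)}=K_{e,i}$.

Now suppose that $e$ describes a learner $M$ for $\mathcal L$ and a space of redundancy at most $r$. The good numbers are then the names of $C_e$. So the limit of $M$ on the fat text is the $i$th good number for some $i\le r$. Let $\sigma$ be the sequence fed when that number is found. Then $\sigma^+\subseteq K_{e,i-1}$, $w_{e,i}\in C_e\setminus K_{e,i-1}$, and $K_{e,i-1}\cup\{w_{e,i}\}=K_{e,i}$. This contradicts Lemma 1. Q.E.D.

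### 3.2. *Redundancy versus Example Memory and Feedback*

Let $\mathcal L=(L_i)_{i\in\mathbb N}$ be an indexed family of infinite languages. There is a recursive function $g\colon\mathcal A^+\to\mathbb N$ that takes every value infinitely often on every $L_i$. To obtain it, list all pairs $(i,q)$, each infinitely often. For the $n$th pair choose $x_n\in L_i$ larger than all earlier choices, and put $g(x_n)=q$. Let $g$ be $0$ elsewhere. Case *et al.* (1999) read numbers off examples in this way in their Theorems 5 and 14.

THEOREM 2. *Let $\mathcal L\in TxtItEx$ be an indexed family of infinite languages. Then $\mathcal L\in TxtBem^1Ex_{\mathcal H}$ for every hypothesis space $\mathcal H$ for $\mathcal L$. Moreover, the learner changes its memory only finitely often.*

*Proof.* Let $M$ infer $\mathcal L$ iteratively with respect to $(\hat h_q)_{q\in\mathbb N}$. By adding an index, we may assume that $M$ never outputs "?". Let $t(q,x)$ be the least $j\le x$ such that $h_j$ and $\hat h_q$ agree on all strings up to $x$, or $0$ if there is no such $j$. If $\hat h_q\in\mathcal L$, then $t(q,x)$ is its least $\mathcal H$-name for all sufficiently large $x$.

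The new learner simulates $M$. When the guess of $M$ is $q$, the new learner's guess and memory have one of the forms
$$(q,\emptyset)\qquad\text{or}\qquad (t(q,x),\{x\})\ \text{ with } g(x)=q.$$
In either case $q$ can be recovered. In the first form the guess serves purely as storage, and its meaning in $\mathcal H$ is irrelevant.

After the first string the learner uses the first form. On each later string $z$ it computes $q'=M(q,z)$ and acts as follows.

(A) Suppose the memory is empty or $q'\ne q$. Move to $(t(q',z),\{z\})$ if $g(z)=q'$, and to $(q',\emptyset)$ otherwise.

(B) Suppose the memory is $\{x\}$ and $q'=q$. Move to $(t(q,z),\{z\})$ if $g(z)=q$, $z>x$, and $t(q,z)\ne t(q,x)$. Otherwise change nothing.

On a text for $L\in\mathcal L$, let $M$ converge to $q$. Arbitrarily large strings $z$ with $g(z)=q$ arrive afterwards. So from some point on only (B) applies. Each change then increases the stored string, and $t(q,\cdot)$ is eventually constant. Hence the memory converges to some $\{x\}$. If $t(q,x)$ were not the limit of $t(q,\cdot)$, a sufficiently large $z$ would replace $x$. The final guess therefore names $L$. Q.E.D.

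Theorem 5 of Case *et al.* (1999) shows that one feedback query attains the power of $TxtEx$ on indexed families of infinite languages. Its proof uses infinitely many names per language, together with auxiliary hypotheses outside the class. Both can be dispensed with.

THEOREM 3. *Let $\mathcal L\in TxtEx$ be an indexed family of infinite languages. Then $\mathcal L\in TxtFb^1Ex_{\mathcal H}$ for every nonredundant hypothesis space $\mathcal H$ for $\mathcal L$.*

*Proof.* Take telltales $\mathcal T_i$ for $\mathcal H$. For $i<j$, let $y_{i,j}=y_{j,i}$ be the first string found in an effective enumeration of
$$(\mathcal T_i\setminus h_j)\cup(h_j\setminus h_i).$$
This set is nonempty: if its second part is empty, then $h_j\subset h_i$, and so $\mathcal T_i\not\subseteq h_j$. The string $y_{i,j}$ belongs to exactly one of $h_i$ and $h_j$.

The learner starts with an arbitrary guess. Given guess $j$ and string $x$, it puts $i=g(x)$. If $i=j$, it keeps $j$. Otherwise it queries $y_{i,j}$. On "yes" it outputs whichever of $i,j$ names the language containing $y_{i,j}$. On "no" it outputs the other.

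Let $h_c$ be the target. Only finitely many of the strings $y_{c,i}$ lie in $h_c$, because those with $i>c$ that do so lie in $\mathcal T_c$. Once they have all appeared, every query $y_{c,i}$ is answered according to membership in $h_c$. From then on, the guess $c$ is never abandoned. Any other guess is replaced by $c$ at the next string $x$ with $g(x)=c$, and such strings keep arriving. Q.E.D.

### 3.3. *Lower Bounds for Unions of Pattern Languages*

We begin with one name per language. Here the obstacle is combinatorial.

THEOREM 4. *Let $k\ge2$. No iterative learner infers $PAT(k)$ with respect to a nonredundant hypothesis space. This remains true if neither the learner nor the space is required to be computable.*

*Proof.* Put $m=k+2$ and $V=0^{m+1}$. With variables $x,y,z$, consider the patterns $zz$ and
$$\beta=(xy0\;\;xy1V\;\;x1y)\,(0xy\;\;V1xy\;\;x1y).$$
The two parenthesized parts have the same length under every substitution. So an instance of $\beta$ is a square iff the substituted values satisfy $xy0=0xy$ and $xy1V=V1xy$. The first equation gives $xy\in0^+$, and then the second gives $xy=V$. Consequently $D=L(\beta)\cap L(zz)$ consists of the $m$ strings
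$$d_i=\bigl(V0\,V1V\,0^i10^{m+1-i}\bigr)^2,\qquad 1\le i\le m.$$

These strings have a common length, and $d_i$ has a $1$ at a position where all the others have a $0$. Let $\rho_i$ be the pattern of this length with $0$ at that position and distinct variables elsewhere. Then $L(\rho_i)\cap D=D\setminus\{d_i\}$.

Suppose $M$ infers $PAT(k)$ with respect to a nonredundant space $\mathcal H$. For each nonempty $C\subseteq D$, choose a sequence $\sigma_C$ with content $C$.

CLAIM 1. *The $2^m-1$ guesses $M_*(\sigma_C)$ are pairwise different.*

*Proof.* Let $d_i\in C\setminus C'$, and let $T$ be a text for $L(\rho_i)$. Then $\sigma_C\diamond T$ is a text for $L(\rho_i)\cup\{d_i\}$, while $\sigma_{C'}\diamond T$ is a text for $L(\rho_i)$. These are different members of $PAT(2)$. Equal guesses on $\sigma_C$ and $\sigma_{C'}$ would give equal limits. ▮

CLAIM 2. *If $M_*(\sigma_C)$ is a number $j$, then $h_j\subseteq D$.*

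*Proof.* Since $j$ is the only name of $h_j\in PAT(k)$, the learner converges to $j$ on a fat text for $h_j$. Let $w\in h_j$, and let $K$ be $L(\beta)$ or $L(zz)$. Both $K$ and $K\cup\{w\}$ lie in $PAT(2)$, and $C\subseteq K$. Lemma 1 gives $w\in K$. ▮

A finite member of $PAT(k)$ has at most $k=m-2$ elements. Thus, even counting "?", Claim 2 leaves at most $2^m-m-1$ possible guesses. This contradicts Claim 1. Q.E.D.

We now come to the main result. For a class preserving space $\mathcal H$ for $PAT(k)$, let $R_{\mathcal H}(n)\in\mathbb N\cup\{\infty\}$ be the largest number of names of a language of size at most $n$.

THEOREM 5. *Let $k\ge2$, and let $PAT(k)\in TxtItEx_{\mathcal H}$ for a class preserving hypothesis space $\mathcal H$. Then, for every recursive function $f$,*
$$R_{\mathcal H}(n)>f(n)\quad\text{for all but finitely many }n.$$

*Proof.* There are three steps. First, we describe by finitely many patterns all strings except the halting computations of a given machine (Lemma 2). Second, we merge these patterns into one (Lemma 3). Third, we let the machine watch the learner. Each time the learner adopts a new name for the target, one more computation halts, and this yields a string that the learner cannot afford to ignore.

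The techniques in the first two steps are known. Patterns describing faulty computations of counter machines appear in Jiang *et al.* (1995) and Kucherov and Rusinowitch (1995). The selection device in Lemma 3 is adapted from Bremer and Freydenberger (2012), who build on Jiang *et al.* and on Freydenberger and Reidenbach (2010). We give full proofs because we need to know exactly which strings are omitted.

LEMMA 2. *From a program for a partial recursive function $\psi\colon\mathbb N^+\to\mathbb N$ one can compute a finite set $\Gamma$ of patterns such that*
$$\mathcal A^+\setminus L(\Gamma)=\{c_t\mid \psi(t)\text{ is defined}\},$$
*where $c_t$ begins with $10^{3t}1$, has no factor $11$, and has length at least $\psi(t)$.*

*Proof.* Construct a deterministic register machine (cf. Minsky, 1967), say with $\nu$ registers, that halts on input $t$ iff $\psi(t)$ is defined, and then only after more than $\psi(t)$ steps. Write the configuration with instruction number $\ell$ and register contents $n_1,\dots,n_\nu$ as
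$$(2\ell+1,\ 2n_1+2,\ \dots,\ 2n_\nu+2).$$
Halting configurations have no successor.

If the machine halts on $t$, concatenate its configurations to obtain a sequence $b_1,\dots,b_N$. The *run* on $t$ is the strictly increasing sequence given by $a_0=t$ and $a_i=a_{i-1}+b_i$. The *code* of a sequence $a_0,\dots,a_N$ of positive integers is
$$1\,0^{3a_0}\,1\,0^{3a_1}\,1\cdots1\,0^{3a_N}\,1.$$
Let $c_t$ be the code of the run on $t$. It has the three stated properties.

Put $d=2\nu+3$, and call $d$ consecutive entries of a sequence a *window*. A window has $2(\nu+1)$ successive differences. A sequence of at least $d$ positive integers is a run iff the following hold.

(i) The differences in the first window spell the initial configuration for input $a_0$, followed by its successor.

(ii) In every window whose first difference is odd, the differences spell a configuration followed by its successor.

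(iii) The last $\nu+1$ differences in the last window spell a halting configuration.

Every run has at least $d$ entries and satisfies these conditions. Conversely, (i) and (ii) show by induction that the differences spell an initial part of the computation on $a_0$, followed by at most $\nu$ further numbers. If there were any further numbers, the $(\nu+1)$th difference from the end would be a register entry. It would then be even, contrary to (iii). So there are none, and the last configuration is halting.

In each of (i)–(iii), the set of windows in $(\mathbb N^+)^d$ violating the condition is definable in Presburger arithmetic. By Ginsburg and Spanier (1966), every such set can be effectively written as a finite union of *linear sets*
$$\{\mathbf e_0+\lambda_1\mathbf e_1+\dots+\lambda_s\mathbf e_s\mid\lambda_1,\dots,\lambda_s\in\mathbb N\},\qquad \mathbf e_0,\dots,\mathbf e_s\in\mathbb N^d.$$
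For each of these linear sets form
$$\omega=1\omega_11\cdots1\omega_d1,\qquad \omega_i=0^{3\mathbf e_0(i)}\,y_1^{3\mathbf e_1(i)}\cdots y_s^{3\mathbf e_s(i)}.$$

For the moment, allow the variables $u,v,y,y_1,y_2,\dots$ to be replaced by the empty string as well. Take the following patterns.

(a) The patterns $0v$, $u0$, $u11v$, $u1y^301v$, and $u1y^3001v$; the patterns $uav$ for all letters $a\notin\{0,1\}$; and the patterns $1y_1^31\cdots y_n^31$ for $0\le n<d$, where $n=0$ gives the pattern $1$.

(b) For each linear set, the pattern $\omega v$, $u\omega v$, or $u\omega$, according as the set comes from (i), (ii), or (iii).

A string that is not the code of a sequence of at least $d$ positive integers is generated by a pattern in (a). The code of such a sequence that is not a run is generated by a pattern in (b), with $y_l=0^{\lambda_l}$.

Conversely, suppose that one of these patterns generates some $c_t$. Every variable of the pattern other than $u$ and $v$ occurs three times in a row. If its value contained a $1$, then the blocks of zeros following the first $1$ of the first copy and the first $1$ of the second copy would be two complete blocks of equal length. This is impossible, since runs are strictly increasing. So all these variables have values in $0^*$. This rules out the patterns in (a). A pattern in (b) would exhibit a window of the run violating the corresponding condition, which is also impossible.

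Finally, replace each pattern by all patterns obtained from it by deleting some subset of its variables throughout. Each result contains a letter and so is nonempty. Under nonempty substitutions, the resulting set $\Gamma$ generates the same strings. Q.E.D.

LEMMA 3. *From a set $\Gamma$ as in Lemma 2 one can compute strings $p,q$, a pattern $\tau$, and a set $U\subseteq L(\tau)$ such that*

(1) *for all $w\in\mathcal A^+$, $pwq\in L(\tau)$ iff $w\in L(\Gamma)$;*

(2) *$U$ consists of $k-1$ strings whose lengths are pairwise different and at most $|pq|$.*

*Proof.* Let $\Gamma=\{\gamma_1,\dots,\gamma_n\}$, renamed so that no two members share a variable. For a pattern $\alpha$, let $\bar\alpha$ result from replacing every variable by $0$. Choose $\kappa\ge k$ such that $1^\kappa$ is a factor of no $\bar\gamma_i$. Put $Y=01^\kappa0$ and $Z=01^{\kappa+1}0$. With new variables $a,b,s_1,\dots,s_n,r_0,\dots,r_n$, define
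$$\begin{aligned}
\beta_i&=0s_i^\kappa0\;\gamma_i\;0s_i^\kappa0, &\theta&=r_0\beta_1r_1\cdots\beta_nr_n,\\
\tau&=ab\;Z\;a\,s_1\cdots s_n\,b\;Z\;\theta,\\
p&=0^{n+1}\,Z\;0^n10^n\,Z\;\bar\theta\,Y, & q&=Y\,\bar\theta.
\end{aligned}$$
The variable $r_n$ occurs only at the end of $\tau$, and $|\tau|+k\le|pq|$. Hence $U=\{\bar\tau0^i\mid 0\le i\le k-2\}$ is contained in $L(\tau)$ and satisfies (2).

Suppose $w\in L(\gamma_i)$. Write $\bar\theta=\theta'\bar\beta_i\theta''$, displaying the position of $\beta_i$. Substitute for the variables of $\gamma_i$ so as to obtain $w$, and put
$$a=0^{n+1-i},\quad b=0^i,\quad s_i=1,\quad r_{i-1}=0\bar\beta_i\theta'',\quad r_i=\theta'\bar\beta_i0.$$
Replace all other variables by $0$. Then $\theta$ becomes $\bar\theta\,YwY\,\bar\theta$, and $\tau$ becomes $pwq$.

Conversely, suppose that $w\notin L(\Gamma)$ and that some substitution maps $\tau$ to $pwq$. Since $w$ has no factor $11$, the factor $1^{\kappa+1}$ occurs exactly twice in $pwq$. So the two copies of $Z$ in $\tau$ match those in $p$, and the substitution maps
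$$ab\mapsto0^{n+1},\qquad as_1\cdots s_nb\mapsto0^n10^n,\qquad\theta\mapsto\bar\theta\,YwY\,\bar\theta.$$
Comparing lengths shows that each $s_i$ receives a single letter. Since $a$ and $b$ receive only zeros, some $s_i$ receives $1$. The corresponding $\beta_i$ is mapped to $Yw'Y$ with $w'\in L(\gamma_i)$. But $1^\kappa$ occurs exactly twice in $\bar\theta\,YwY\,\bar\theta$. Therefore $w'=w$, a contradiction. Q.E.D.

We continue with the proof of the theorem. Given a program for $\psi$, apply both lemmas. With a variable $x$, put
$$L=L(pxq)\cup U,\qquad K_s=L(\tau)\cup L(p\,10^{3s+1}x\,q)\quad(s\in\mathbb N).$$
Then $L\in PAT(k)$ and $K_s\in PAT(2)$. Write $w_t=pc_tq$ whenever $\psi(t)$ is defined. These strings are pairwise different, and they are exactly the members of $L\setminus L(\tau)$. Since $c_t$ begins with $10^{3s+1}$ iff $t>s$, we have
$$K_s=L(\tau)\cup\{w_t\mid t>s,\ \psi(t)\text{ is defined}\},\qquad L\subseteq K_0. \tag{$*$}$$

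CLAIM 1. *Any member of $PAT(k)$ that agrees with $L$ on all strings of length at most $|pq|+1$ equals $L$.*

*Proof.* Let $L(Q)$ be such a language, with $Q\in Pat(k)$. A pattern containing a variable generates at least two strings of its own length. However, $L$ has at most one string of each length up to $|pq|$. So all patterns in $Q$ of length at most $|pq|$ are constant, and hence $U\subseteq Q$.

There is room for only one further pattern $\rho$. It generates $p0q$ and $p1q$, so it has a variable and has length $|pq|+1$. All its instances of that length begin with $p$ and end with $q$. Hence it has no variable outside position $|p|+1$, and $\rho=pxq$. ▮

Since $\mathcal H$ is a class preserving indexed family, Claim 1 lets us decide whether $h_j=L$, uniformly in $j$ and the program for $\psi$.

Let $M$ witness $PAT(k)\in TxtItEx_{\mathcal H}$, and let $f$ be recursive. Consider any program $e$ with two arguments, and let $\psi_m(t)$ be its value at $(m,t)$. From $e$ and $m$ we can compute, without running $e$:

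- the patterns of the language $L_m$ that the above construction associates with $\psi_m$, and a program for a fat text $T^m$ for $L_m$;
- the number $z(m)$, defined as $m$ plus the total length of these patterns;
- the number $N(m)=\max\{f(n)\mid n\le z(m+1)\}$.

By the recursion theorem, there is an $e$ for which $\psi_m(t)$ is computed as follows.

> Diverge unless $1\le t\le N(m)$. Otherwise feed $T^m$ to $M$ until it has output $N(m)+1-t$ different names of $L_m$. If this happens, return one more than the length of the longest string fed so far.

CLAIM 2. *On $T^m$, the learner $M$ outputs more than $N(m)$ different names of $L_m$.*

*Proof.* We use $K_s$ and $w_t$ for the objects associated with $\psi_m$. Let $j$ be the limit of $M$ on $T^m$, and let $\sigma$ be the shortest initial segment with $M_*(\sigma)=j$. By Lemma 1(1), $M$ never changes its guess after $\sigma$. Let $i\ge1$ be the number of different names of $L_m$ that $M$ outputs on $T^m$. The last of them to appear is $j$.

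Suppose $i\le N(m)$, and put $t=N(m)+1-i$. The computation of $\psi_m(t)$ stops feeding $M$ exactly at $\sigma$. Thus $w_t$ exists and is longer than every string in $\sigma^+$. For $t'<t$ the value $\psi_m(t')$ is undefined, because no further name appears. So $(*)$ gives
$$K_0=K_t\cup\{w_t\},\qquad w_t\in L_m\setminus K_t,\qquad\sigma^+\subseteq L_m\setminus\{w_t\}\subseteq K_t.$$
This contradicts Lemma 1(2). ▮

Finally, let $n\ge z(0)$. Since $z(m)\ge m$, there is a largest $m$ with $z(m)\le n$. Then $L_m$ has size at most $n$, and $n<z(m+1)$. By Claim 2,
$$R_{\mathcal H}(n)>N(m)\ge f(n).$$
Q.E.D.

The difficult targets are very simple languages: each consists of $p\mathcal A^+q$ and $k-1$ further strings. Moreover, all the names counted in the proof are actually output, on a single recursive text. Having once guessed the target correctly, the learner must go on renaming it, because other unions remain possible.

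### 3.4. *Upper Bounds for Unions of Pattern Languages*

The next theorem shows that Theorem 5 cannot be strengthened to require infinitely many names for some language. It also shows that the noncomputable version of Theorem 4 is exact.

THEOREM 6. *Let $k\ge1$.*

(1) *Some consistent iterative learner infers $PAT(k)$ with respect to a hypothesis space of finite redundancy.*

(2) *Some iterative learner with an oracle for the halting problem infers $PAT(k)$ with respect to a hypothesis space of redundancy at most $2$.*

*Proof.* Effectively list, without repetition, the sets $Club(D,k)$ for finite nonempty $D$. Write the list as $S_j=Club(D_j,k)$, $j\in\mathbb N$. Following Case *et al.* (1999), consider the learner that outputs the number $j$ with $S_j=Club(\sigma^+,k)$ after reading $\sigma$. By Proposition 1 it is iterative, and on a text for $L$ it converges to the $j$ with $S_j=Club(L,k)$. Our task is to give these numbers suitable meanings.

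Among the finitely many languages $L(Q)$, $Q\in S_j$, let $B_j$ be the one with the lexicographically least characteristic sequence. Each prefix of this sequence is the least of the corresponding prefixes, so the $B_j$ are uniformly decidable. Let $m_j$ be the largest length of a string in $D_j$. Call $j$ *settled* if
$$S_j=Club(B_j^{\le m_j},k).$$
This property is decidable.

Suppose $S_j=Club(L,k)$ with $L\in PAT(k)$. Then every $L(Q)$, $Q\in S_j$, contains $L$, and one of them equals $L$. So $B_j=L$, and $D_j\subseteq L^{\le m_j}\subseteq L$. The sets $D_j$ and $L$ have the same minimal covers in $Pat(k)$, hence the same covers in $Pat(k)$. The intermediate set $L^{\le m_j}$ has these covers too. Thus $j$ is settled.

For (1), put $h_j=B_j$ if $j$ is settled. Otherwise put $h_j=L(Q_j)$, where $Q_j$ is the first member of $S_j$ containing a pattern of the greatest length that occurs in $S_j$. Every $h_j$ equals $L(Q)$ for some $Q\in S_j$. By the preceding paragraph, the space is class preserving and the learner is consistent and successful.

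Fix $L\in PAT(k)$. If $j$ is a settled name of $L$, then $S_j$ is one of the sets $Club(L^{\le m},k)$. There are finitely many of these, by Proposition 1(3) applied to a text that lists $L$ by increasing length.

If $j$ is an unsettled name of $L$, then $Q_j\in Club(L,k)$, because no proper subset of $Q_j$ covers even $D_j$. Since $Club(L,k)$ is finite, this bounds the lengths of all patterns in $S_j$ in terms of $L$ alone. Again only finitely many $j$ are possible. This proves (1).

For (2), take a nonredundant space $(h'_i)_{i\in\mathbb N}$ for $PAT(k)$, and put $h_{2i}=h_{2i+1}=h'_i$. Given a decision procedure for $L\in PAT(k)$, the oracle allows us to find the $i$ with $h'_i=L$. It also allows us to compute $Club(L,k)$, which is the limit of a recursive sequence.

Where the above learner would output $j$, the new one tests whether $S_j=Club(B_j,k)$. If so, it outputs $2i$, where $h'_i=B_j$. If not, it outputs $2j+1$. From either output it can recover $S_j$, so it is iterative. In the limit the test succeeds and $B_j$ is the target. Q.E.D.

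Although $PAT(k)$ contains finite languages, the results of Subsection 3.2 carry over to it.

COROLLARY 7. *For every $k\ge1$ there is a nonredundant hypothesis space $\mathcal H$ for $PAT(k)$ such that $PAT(k)\in TxtBem^1Ex_{\mathcal H}$ and $PAT(k)\in TxtFb^1Ex_{\mathcal H}$.*

*Proof.* The infinite members of $PAT(k)$ are the languages $L(Q)$ for which some pattern in $Q$ has a variable. They form an iteratively learnable indexed family. Let $(h'_j)_{j\in\mathbb N}$ be a nonredundant space for it. Put $h_{2j}=h'_j$, and let $h_{2j+1}$ be the $j$th nonempty set of at most $k$ strings in a canonical list without repetitions.

As long as at most $k$ different strings have appeared, both learners output the name of the set of these strings. If one more appears, the target is infinite. The learners then proceed as in Theorems 2 and 3, respectively, with all guesses doubled. The first starts from $(q,\emptyset)$, where $q$ is the guess of the simulated iterative learner on the $k+1$ strings. The second starts from any guess. Q.E.D.

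## 4. CONCLUSIONS AND FUTURE DIRECTIONS

Counting names reveals a sharp difference between one pattern and two. For a single pattern, the conjectured language is all that an iterative learner has to remember. For unions of two, a learner whose conjectures stay in the class needs additional storage that is finite for each language but has no recursive bound. One stored example or one feedback query removes the need for extra names altogether. The learners that achieve this wait for examples encoding suitable numbers, and we make no claim about their speed of convergence.

Class preservation is essential to the lower bounds. Case *et al.* (1999) let their learner conjecture the intersections $X_j=\bigcap_{Q\in S_j}L(Q)$. These are pairwise different, because $X_j$ and $D_j$ have the same covers in $Pat(k)$. So an iterative learner for $PAT(k)$, $k\ge2$, can manage with one name per language if it may conjecture languages outside the class. Theorem 5 gives the cost of doing without such conjectures.

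Three questions remain. First, the proof of Theorem 5 uses decidable membership to recognize names of the target. Does the theorem hold for class preserving spaces that are only uniformly recursively enumerable? Second, both lower bounds for $PAT(k)$ use repeated variables. How many names are needed for unions of patterns in which no variable is repeated? Third, Theorem 2 starts from a learner without example memory. On indexed families of infinite languages, can a learner that stores $m$ examples always be freed of redundancy by allowing it $m+1$?
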